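# Comparing Partitions: Measures Equivalent to the Mirkin Metric with Exact Polynomial-Time Medians

Claude

*Autonomous unpublished manuscript*

***Abstract*—The median of an ensemble of partitions is NP-hard to compute under the Mirkin metric. Measures that are submodular on the lattice of partitions have been proposed as a remedy, but on n points they distort this metric by a factor of at least n/4. We prove that constant distortion is compatible with exact polynomial-time consensus. We give an explicit asymmetric measure that satisfies the triangle inequality, lies within a factor 25 of the Mirkin metric, and has a median computable by one minimum cut. We also construct symmetric measures, without the triangle inequality, that have polynomial-time medians and lie within large constant factors of the Mirkin metric and of the transfer distance. The ensemble and the number of clusters are unrestricted, and the medians always form a distributive sublattice. With this lattice property, symmetry and the triangle inequality together force linear distortion. For Variation of Information, the least distortion of a label-invariant measure with the lattice property is Θ(log n), and one of our measures attains it.**

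***Index Terms*—Consensus Clustering; Median Partition; Submodularity; Minimum Cut; Lattice of Partitions**

## I. Introduction

A standard way to combine several clusterings of a data set is to take a *median*: a partition whose average distance from the given ones is least [2]. The same problem defines point estimates in Bayesian cluster analysis [3], [4]. Under the Mirkin metric, which counts disagreeing pairs, it is NP-hard [5], even when each input has at most two clusters [6], and it is APX-hard [7]. Consensus methods therefore rely on heuristics and approximation algorithms [8].

One may instead change the measure. Vega-Pons and Ruiz-Shulcloper [9] raised the question of whether some useful measure has a polynomial-time median. Usefulness is the difficulty: the discrete metric has an easy median, but it ignores all partial agreement. With consensus algorithms in mind, Correa-Morris [1] looked for measures that are submodular on the lattice of partitions. He showed that the Mirkin metric and Variation of Information are not, and he built a submodular family by relaxing one metric axiom. Submodularity makes the medians a sublattice, so that there is a canonical coarsest one.

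For rankings, the corresponding question has a classical answer. The median under Kendall's distance is NP-hard, but Spearman's footrule is within a factor 2 of that distance [10] and its median is a matching problem [11]. We therefore ask: Do partitions have a counterpart of the footrule, and can its medians keep the lattice structure that submodularity provides?

In this paper, we prove that both answers are affirmative. Write P(x) for the cluster of P that contains x, and set

$$L(P,Q)=\sum_{x}\left[\Big(1+2\,\frac{|P(x)\cap Q(x)|}{|P(x)|}\Big)|P(x)\setminus Q(x)|+25\,|Q(x)\setminus P(x)|\right]. \tag{1}$$

This asymmetric measure satisfies the triangle inequality and is within a factor 25 of the Mirkin metric. Its consensus function extends to a submodular function on *all graphs* on the data set, and every minimizing graph turns out to be a disjoint union of cliques. One minimum cut therefore gives an exact median (Theorem 2). If the coefficient 2 is replaced by any rational number in [0,1), the problem is NP-hard, whatever positive rational replaces 25 (Theorem 3).

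Symmetry can be kept in place of the triangle inequality, both for the Mirkin metric and for the transfer distance (Theorem 4). At bounded distortion, a measure whose medians form a sublattice cannot have both properties (Proposition 1). For Variation of Information, the least distortion of a label-invariant measure whose medians form a sublattice is Θ(log n) (Corollary 2). To our knowledge, no measure within a constant factor of the Mirkin metric or the transfer distance was known to have exact polynomial-time medians. The contribution is exactness and structure; we do not improve the approximation ratios for the classical medians.

Several ingredients have precedents. Unequal costs for splitting and merging go back to Binder [3], and the ratio in (1) is the B-cubed recall [12]. Our network is the usual one for closure problems [13], applied to triangle counts in [14]. Charging to induced two-edge paths, and keeping only nearly perfect clusters, are ideas from correlation clustering [8], [15]. Minimum cuts have also been used to certify parts of optimal solutions for clustering objectives with cubic terms [16].

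## II. Medians in the Lattice of Partitions

Let X have n ≥ 3 elements. As in [1], $\mathbb P_X$ is the lattice of partitions of X, with refinement order ⪯, meet ∧, join ∨, and one-cluster partition $g_X$. We abbreviate $C\cup\{y\}$ to $C+y$.

A *measure* is a function $D:\mathbb P_X\times\mathbb P_X\to[0,\infty)$ with $D(P,P)=0$. It is *invariant* if it is unchanged when the same permutation of X is applied to both arguments.

An *ensemble* is a finite list of partitions, the *inputs*, with positive rational weights summing to 1. The symbols $\mathbb E$ and Pr refer to an input P drawn with these weights. A *median* is a partition Q minimizing $\mathbb E\,D(P,Q)$. Subtracting $D(P,P)$ from $D(P,Q)$ does not change the medians, and we regard the measures of [1] as normalized in this way. We say that D has *join-closed medians* if, for every ensemble, the join of two medians is a median.

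The *distortion* of D with respect to a metric Δ is the least K such that $\Delta\le\gamma D\le K\Delta$ for some γ > 0. Every median for D is then a K-approximate median for Δ.

We use three classical metrics, without normalizing factors. The Mirkin metric and Variation of Information [17] are

$$M(P,Q)=\sum_x|P(x)\triangle Q(x)|,\qquad VI(P,Q)=\sum_x\ln\frac{|P(x)|\,|Q(x)|}{|P(x)\cap Q(x)|^2}.$$

The transfer distance $TD(P,Q)$, or misclassification distance, is the least number of moves that turn P into Q. A move sends one element to another cluster, possibly a new one.

We also use the Jaccard metric $j(B,C)=|B\triangle C|/|B\cup C|$ on nonempty sets, and the metric $J(P,Q)=\sum_x j(P(x),Q(x))$.

*Lemma 1:* $TD/2\le J\le 3\,TD$ and $J\le VI\le(4\ln n)J$.

*Proof.* One move has J-length at most 3: the moved element, the rest of its old cluster, and the rest of its new cluster each contribute at most 1. Hence $J\le3\,TD$.

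The pairs of clusters $B\in P$, $C\in Q$ with $j(B,C)<1/2$ form a matching. Each element outside the matched intersections contributes at least 1/2 to J, and moving each such element once turns P into Q. Hence $TD\le2J$.

Finally, let $B=P(x)$, $C=Q(x)$ and $j=j(B,C)$. The term of x in VI is at least $|B\setminus C|/|B|+|C\setminus B|/|C|\ge j$. If $j\le1/2$, it is at most $|B\triangle C|/|B\cap C|\le2j$. Otherwise it is at most $2\ln n\le4j\ln n$. □

## III. Two Obstructions

We first show that a measure of bounded distortion cannot be submodular on $\mathbb P_X$, and that it must give up a metric axiom if its medians are join-closed.

*Proposition 1:* Suppose that either

(i) $D(P,\cdot)$ is submodular on $\mathbb P_X$ for every P, or

(ii) D is a metric with join-closed medians.

Then D has distortion at least n/4 with respect to both M and TD.

*Proof.* Write X as a disjoint union $A\cup A'\cup\{z\}$ with $|A'|=\lfloor n/2\rfloor$. Let $P=\{A+z,A'\}$ and $P'=\{A,A'+z\}$, so that $P\vee P'=g_X$.

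In case (i), $D(P,P')\ge D(P,P\wedge P')+D(P,g_X)$. In case (ii), both P and P′ are medians of the uniform ensemble on {P, P′}. Hence $g_X$ is one too, and $D(P,P')=D(P,g_X)+D(P',g_X)$.

In both cases $D(P,g_X)\le D(P,P')$. On the other hand,

$$\frac{M(P,g_X)}{M(P,P')}=\frac{\lfloor n^2/4\rfloor}{n-1}\ge\frac n4,\qquad \frac{TD(P,g_X)}{TD(P,P')}=\lfloor n/2\rfloor\ge\frac n4.\qquad\square$$

For Variation of Information, giving up both axioms is not enough.

*Theorem 1:* An invariant measure with join-closed medians has distortion at least $\ln(n/8)/(4\ln3)$ with respect to VI.

*Proof.* Choose a prime p with $n/2<p\le n$, identify p elements of X with $\mathbb Z_p$, and let $\ell=\lfloor\sqrt p\rfloor$. Let $P_0$ divide $\mathbb Z_p$ into arcs with lengths in $[\ell,2\ell)$ and leave the other elements as singletons. Take the uniform ensemble of the p rotations of $P_0$.

An arc of one input meets at most three arcs of another. Thus any two inputs are at VI-distance at most $2p\ln3$.

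The join Q of all medians is a median, and it is fixed by the rotations. Its restriction to $\mathbb Z_p$ therefore consists of the cosets of a subgroup, so it is discrete or has one cluster. For every input P, each $x\in\mathbb Z_p$ contributes at least $\ln\ell$ to $VI(P,Q)$ in the first case, and at least $\ln(p/2\ell)$ in the second. Both numbers are at least $\frac12\ln(n/8)$.

If the distortion is K, comparing Q with $P_0$ gives $\frac p2\ln(n/8)\le2Kp\ln3$. □

## IV. Keeping the Triangle Inequality

For fixed rationals θ ≥ 0 and λ > 0, define the invariant measure

$$L_{\theta,\lambda}(P,Q)=\sum_x\left[\Big(1+\theta\frac{|P(x)\cap Q(x)|}{|P(x)|}\Big)|P(x)\setminus Q(x)|+\lambda|Q(x)\setminus P(x)|\right].$$

Thus $L_{0,1}=M$, $L_{0,\lambda}$ is Binder's loss, and $L_{2,25}$ is the measure (1).

*Theorem 2:* Let θ > 1 and $\lambda\ge(2\theta+1)^2/(\theta-1)$, and write $L=L_{\theta,\lambda}$. Then:

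(i) $M\le L\le\lambda M$.

(ii) $L(P,R)\le L(P,Q)+L(Q,R)$ for all partitions P, Q, R.

(iii) The medians of every ensemble form a distributive sublattice of $\mathbb P_X$.

(iv) The coarsest median is obtained from one minimum cut in a network with $O(n^3)$ nodes and arcs.

We first extend the consensus function to graphs; this step is valid for all θ and λ. For a pair $e\subseteq X$, let $d(e)$ be the probability that P separates e. Note that d satisfies the triangle inequality. The *cost* of e is

$$c(e)=\theta-1+(\lambda-\theta+1)\,d(e).$$

For a pair or triple S, let $r_P(S)=3\theta/|B|$ if S lies in a cluster B of P, and let $r_P(S)=0$ otherwise. The *reward* of S is $r(S)=\mathbb E\,r_P(S)$. For a graph G on X, identified with its edge set, put

$$W(G)=\sum_{e\in G}\big(c(e)-r(e)\big)-\sum_{T\text{ triangle of }G}r(T).$$

Let $G_Q$ be the graph of pairs that Q places together. With $b=|P(x)|$ and $i=|P(x)\cap Q(x)|$, the term of x in $L_{\theta,\lambda}$ equals

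$$b+(\theta-1)i-\theta i^2/b+\lambda|Q(x)\setminus P(x)|.$$

Summing over x and using $k^3=k+6\binom k2+6\binom k3$ on each intersection of two clusters, we obtain

$$\mathbb E\,L_{\theta,\lambda}(P,Q)=2W(G_Q)+\text{a constant independent of }Q. \tag{2}$$

A pair inside a cluster of size b lies in b − 2 triples of that cluster. Hence, summing over all triples that contain e,

$$r(e)+\sum_{T\supset e}r(T)\le3\theta\,(1-1/n)\,(1-d(e)). \tag{3}$$

*Lemma 2:* Under the hypotheses of Theorem 2, every graph that minimizes W is a disjoint union of cliques.

*Proof.* Let G be a minimizer. Deleting an edge e does not decrease W, so (3) and $c(e)>0$ give $c(e)<3\theta(1-d(e))$. Rearranging,

$$d(e)<\frac{2\theta+1}{\lambda+2\theta+1}\le\frac{\theta-1}{3\theta}\qquad(e\in G). \tag{4}$$

A *wedge* is an induced path x–u–x′, with its ends unordered. We must show that G has no wedge. We compare G with two families of graphs.

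*Deleting edges.* Let $\ell(e)$ be the number of wedges that contain the edge e. For each k ≥ 1, deleting all edges with $\ell(e)\ge k$ does not decrease W. Summing over k gives

$$\sum_{e\in G}\ell(e)\big(c(e)-r(e)\big)\le\sum_{T\text{ triangle of }G}r(T)\max_{e\subset T}\ell(e).$$

Call (T, x) a *flag* if T is a triangle and $x\notin T$ is adjacent to exactly one or two of its vertices. The number $\ell(e)$ counts the vertices outside e that are adjacent to exactly one end of e. So the maximum above is at most the number of flags on T, and

$$\sum_{\text{wedges}}\big[c(ux)+c(ux')-r(ux)-r(ux')\big]\le\sum_{\text{flags }(T,x)}r(T). \tag{5}$$

*Adding edges.* Call (u, T′) a *fan* if T′ consists of three neighbors of u and spans exactly one or two edges. For each u, turning u and its neighbors into a clique does not decrease W. The new edges are the pairs xx′ of the wedges centered at u. The new triangles include the triples uxx′ of these wedges and the triples T′ of the fans at u. Summing over u gives

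$$\sum_{\text{wedges}}\big[c(xx')-r(xx')-r(uxx')\big]\ge\sum_{\text{fans }(u,T')}r(T'). \tag{6}$$

Subtracting (6) from (5), we get

$$\sum_{\text{wedges}}\big[c(ux)+c(ux')-c(xx')\big]\le\mathbb E\,\Sigma_P, \tag{7}$$

where

$$\Sigma_P=\sum_{\text{wedges}}\big[r_P(ux)+r_P(ux')-r_P(xx')-r_P(uxx')\big]+\sum_{\text{flags}}r_P(T)-\sum_{\text{fans}}r_P(T').$$

*Bounding $\Sigma_P$.* Fix P, and call a wedge *split* if P separates exactly one of its two edges. The other edge of a split wedge lies in a cluster B, and its bracket in $\Sigma_P$ equals $3\theta/|B|$. The bracket of any other wedge is at most 0.

The four vertices of a flag or fan induce one of two graphs:

- a triangle with a pendant edge, which carries one flag, one fan and two wedges;
- $K_4$ minus an edge, which carries two flags, two fans and two wedges.

Group the last two sums of $\Sigma_P$ by these four-element sets. A set contributes 0 if it lies in one cluster of P, and at most 0 if none of its triangles does. In the remaining case, one triangle lies in a cluster B, the fourth vertex lies outside B, and the contribution is $3\theta/|B|$. Both wedges of the set then have that fourth vertex as an end and their other two vertices in B. Charge half of the contribution to each.

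Only split wedges are charged. A split wedge with an edge in B is charged at most $|B|-2$ times, because the additional vertex must lie in B. Its bracket and its charges therefore total at most

$$\frac{3\theta}{|B|}+(|B|-2)\frac{3\theta}{2|B|}=\frac{3\theta}2.$$

A wedge is split with probability at most $d(ux)+d(ux')$. If G has N > 0 wedges, (4) now gives $\mathbb E\,\Sigma_P<(\theta-1)N$. But the triangle inequality for d shows that each term on the left of (7) is at least θ − 1. This is a contradiction. □

*Proof of Theorem 2.* Statement (i) holds because $1+\theta\le\lambda$.

For (ii), put $h(B,C)=|B|-|B\cap C|^2/|B|$. The term of an element with clusters B and C is

$$\theta\,h(B,C)+(\theta-1)(|C|-|B|)+(\lambda-\theta+1)|C\setminus B|.$$

The second summand telescopes, and the third satisfies the triangle inequality. For the first, note that $h(B,C)=a+ia/(i+a)$ is nondecreasing in $a=|B\setminus C|$ and in $i=|B\cap C|$. Let A, B, C share an element, and put $I=A\cap B$. Then

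$$h(A,C)-h(A,B)=\frac{|I|^2-|A\cap C|^2}{|A|}\le\frac{|I|^2-|I\cap C|^2}{|I|}=h(I,C)\le h(B,C),$$

which proves (ii).

By (2) and Lemma 2, the minimizers of W are exactly the graphs $G_Q$ of the medians. The indicator that a graph contains a given triangle is supermodular, so W is submodular on edge sets. Its minimizers are thus closed under intersection and union. For medians Q and Q′, the graph $G_Q\cup G_{Q'}$ is a disjoint union of cliques by Lemma 2, so it equals $G_{Q\vee Q'}$. Also $G_Q\cap G_{Q'}=G_{Q\wedge Q'}$. This proves (iii).

For (iv), take a source, a sink, and a node for each pair and each triple. Add an arc of capacity $r(S)$ from the source to each pair or triple S. Add an arc of infinite capacity from each triple to each of its pairs, and an arc of capacity $c(e)$ from each pair e to the sink. The cheapest cut whose source side contains exactly the pairs of G has capacity $W(G)+\sum_S r(S)$. The minimum cut with the largest source side therefore gives the coarsest median. □

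*Corollary 1:* The rule that returns the coarsest median for (1) runs in polynomial time, commutes with relabelings of X, and has Mirkin cost within a factor 25 of the optimum. If it returns Q on two ensembles, it returns Q on every mixture of them.

*Proof.* Only the last claim needs an argument. When two ensembles have a common median, the medians of a proper mixture are exactly their common medians, and Q is the coarsest of these. □

The value θ = 1 is related to Property P1 of [1], which asks a measure to respect nearness along chains $P\preceq P'\preceq P''$. Every $L_{\theta,\lambda}$ satisfies $L(P,P')\le L(P,P'')$. The other inequality, $L(P'',P')\le L(P'',P)$, is governed by the function $(1+\theta t)(1-t)$ on [0,1]. It holds for θ ≤ 1. For θ > 1 it holds up to the factor $(\theta+1)^2/(4\theta)$, which is 9/8 for (1) and tends to 1 as θ decreases to 1. The same value of θ is the computational threshold.

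*Theorem 3:* For 0 ≤ θ < 1 and every λ > 0, computing a median for $L_{\theta,\lambda}$ is NP-hard.

*Proof.* Given a graph H on a set V of v ≥ 2 vertices, it is NP-hard to find a partition Q of V that minimizes $|G_Q\triangle H|$ [15].

Put $\tau=\lambda/(\lambda+1-\theta)\in(0,1)$ and $\eta=\min(\tau,1-\tau)/v^2$. Give weight τ − η to the partition {V}. For each edge e of H, give weight 2η to the partition whose only non-singleton cluster is e. Give the remaining weight to the discrete partition. With $\gamma=(\lambda+1-\theta)\eta$, we have $c(e)=-\gamma$ on edges of H and $c(e)=\gamma$ on nonedges.

Fix integers $R>(\lambda+4)/\lambda$ and $N>3v^3/\gamma$, as small as possible. Replace each nondiscrete input by R copies of equal weight. Enlarge the non-singleton cluster of each copy by N new elements, which are singletons in all other inputs. The instance has polynomial size, and the costs inside V are unchanged.

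A pair e containing a new element has $1-d(e)\le1/R$, so $c(e)\ge\lambda-(\lambda+1)/R>3/R$. By (3), deleting such edges strictly decreases W. Hence all new elements are singletons in every median.

For such partitions, $W(G_Q)$ equals $\gamma(|G_Q\triangle H|-|H|)$ minus rewards that total at most $3v^3/N<\gamma$. A median therefore minimizes $|G_Q\triangle H|$. □

## V. Keeping Symmetry

We now construct symmetric measures. Let δ > 0 be a sufficiently small rational constant, put $\varepsilon=\delta^3$, and define

$$\psi(\sigma,\tau)=(\sigma+\tau)+100(\sigma+\tau)^2+\frac{\sigma}{1+200\sigma}+\frac{\tau}{1+200\tau}.$$

Fix β ∈ {0,1}. For intersecting sets B and C, write $u=|B\cup C|$, $a=|B\setminus C|$ and $m=|C\setminus B|$, and set

$$\rho(B,C)=\begin{cases}u^\beta\,\psi(a/u,\,m/u)&\text{if neither set is a singleton,}\\ \varepsilon u^\beta&\text{if exactly one is,}\\ 0&\text{if both are.}\end{cases}$$

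Our measure is $Z_\beta(P,Q)=\sum_x\rho(P(x),Q(x))$.

*Theorem 4:* There is an absolute constant δ > 0 for which the following hold.

(i) $Z_0$ and $Z_1$ are symmetric and invariant.

(ii) $Z_1$ has bounded distortion with respect to M, and $Z_0$ has bounded distortion with respect to J and TD. The bounds do not depend on n.

(iii) For each of them, the medians of every ensemble form a distributive sublattice of $\mathbb P_X$, and a median can be computed in polynomial time.

The small cost of singletons will confine the clusters of a median to disjoint regions of X. On each region, the consensus function will be a submodular set function.

For $|C|\ge2$ and $x\in B\cap C$, let $e(B,C)=\rho(B,C)-\rho(B,\{x\})$, and put

$$F(C)=\mathbb E\sum_{x\in C}e(P(x),C).$$

Up to a constant, $\mathbb E\,Z_\beta(P,Q)$ is the sum of $F(C)$ over the non-singleton clusters C of Q. Every such cluster of a median thus has $F(C)\le0$. Writing $c=|C|$ and $j=j(B,C)$, we have

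$$e(B,C)=\varepsilon c^\beta\ \text{ if }|B|=1,\qquad e(B,C)\ge u^\beta(j-\varepsilon)\ge c^\beta(j-2\varepsilon)\ \text{ if }|B|\ge2. \tag{8}$$

The last step uses $u\le2c$ when $j<\varepsilon$.

Let S be a cluster of some input, with $s=|S|\ge2$. The following notions are relative to S.

- A cluster B is *principal* if $j(B,S)\le2\delta$. An input has at most one principal cluster, and it is not a singleton.
- A cluster is *foreign* if it is neither principal nor a singleton.
- An input is *near* if it has a principal cluster. It is *scattered* if at most 4δs elements of S lie in its non-singleton clusters. It is *bad* if it is neither.

Let π be the probability of a near input. For $y\in X$, define

$$p_y=\Pr[P(y)\text{ is principal}],\qquad q_y=\mathbb E\Big[\big(|P(y)\cup S|/s\big)^\beta\,\mathbf 1\{P(y)\text{ is foreign}\}\Big].$$

In particular, $q_y\ge\Pr[P(y)\text{ is foreign}]$. Put

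$$A=\{y:\ p_y\ge\pi-\tfrac1{20},\ q_y\le\tfrac1{1000}\},\qquad U=\{y:\ p_y\ge\tfrac1{10},\ q_y\le\tfrac1{20}\}.$$

We call S a *seed* if

$$\pi\ge\tfrac14,\qquad\Pr[\text{bad}]\le2\delta,\qquad|S\setminus A|+|U\setminus S|\le\sqrt\delta\,s. \tag{9}$$

For a seed we have $A\subseteq U$, and we write $[A,U]=\{C:A\subseteq C\subseteq U\}$.

*Lemma 3:* If $|C|\ge2$ and $F(C)\le0$, then $j(C,S)\le\delta$ for some seed S.

*Proof.* For an input P, let ν be the fraction of C that lies in non-singleton clusters, and let $\xi=\min_{B\in P}j(B,C)$. By (8),

$$0\ge F(C)/c^{1+\beta}\ge\mathbb E[\nu\xi]+\varepsilon-3\varepsilon\,\mathbb E\,\nu.$$

Hence $\mathbb E\,\nu\ge1/3$ and $\mathbb E[\nu\xi]\le2\delta^3$. It follows that $\Pr[\nu>\delta,\ \xi>\delta]\le2\delta$, and then that $\Pr[\xi\le\delta]\ge1/3-3\delta\ge1/4$.

Choose an input cluster S with $j(S,C)\le\delta$. Then $s\ge2$ and $|S\triangle C|\le2\delta\min(s,c)$. Inputs with ξ ≤ δ are near, and inputs with ν ≤ δ are scattered. This gives the first two conditions in (9).

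A principal cluster differs from S in at most 4δs elements, so

$$\sum_{y\in S}(\pi-p_y)+\sum_{y\notin S}p_y\le4\delta s.$$

If $y\in C$ and P(y) is foreign, then $j(P(y),C)>\delta$, and (8) gives $e(P(y),C)\ge\frac\delta4|P(y)\cup S|^\beta$. Every other term of F(C) is at least $-2\varepsilon c^\beta$. Since $F(C)\le0$, we get

$$\sum_{y\in C}q_y\le32\delta^2s.$$

Markov's inequality applied to these two sums, together with $|S\setminus C|\le2\delta s$, gives $|S\setminus A|+|U\setminus S|=O(\delta)s$. This is at most $\sqrt\delta\,s$ for small δ. □

*Lemma 4:* Let S be a seed.

(i) If $j(C,S)\le5\delta$ and $C\notin[A,U]$, then $F((C\cap U)\cup A)<F(C)$.

(ii) F is submodular on [A,U].

*Proof.* Let $\mathcal N=\{C:|C\triangle S|\le2\sqrt\delta\,s\}$. It contains [A,U]. It also contains every set met in passing, one element at a time, from the set C of (i) to $(C\cap U)\cup A$. If $2\sqrt\delta\,s<1$, then $\mathcal N=\{S\}$ and there is nothing to prove. Otherwise s is large. In either case all members of $\mathcal N$ have at least two elements.

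Below, all sets C belong to $\mathcal N$. The notation o(·) refers to δ → 0, uniformly in n, the ensemble, S and C. We estimate the first and second differences of F under the addition of elements, in three parts.

*The principal cluster.* Fix a non-singleton cluster B of size b. Adding an element to C either lowers a by 1 or raises m by 1, and $u=b+m$. The elements of $B\cap C$ contribute $H(b,a,m)-\varepsilon b^\beta(b-a)$ to the sum defining F, where

$$H(b,a,m)=(b-a)(b+m)^\beta\,\psi\Big(\frac a{b+m},\frac m{b+m}\Big).$$

The function H is homogeneous of degree 1 + β and smooth near (1,0,0). Up to terms of third order,

$$H(1,a,m)=2(a+m)-2(a+m)\big(a+(1-\beta)m\big)+100(a+m)^2-200(a^2+m^2).$$

At (1,0,0) we therefore have $H_a=H_m=2$, and each of $H_{aa}$, $H_{mm}$ and $-H_{am}$ is at most −196.

If B is principal, then $(b,a,m)/s=(1,0,0)+o(1)$. So adding y changes the contribution of B by $(-2+o(1))s^\beta$ if $y\in B$, and by $(2+o(1))s^\beta$ otherwise. Each second difference of this contribution is at most $(-196+o(1))s^{\beta-1}$.

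*The other elements already in C.* On the triangle σ, τ ≥ 0, σ + τ ≤ 1, the function ψ is smooth and takes values in [0,102]. Its first partial derivatives lie in [0,202]. Hence, for a fixed non-singleton B, the derivatives of ρ in a and m are at most $304u^{\beta-1}$ in absolute value, and its second derivatives are $O(u^{\beta-2})$.

Since $u\ge(1-o(1))s$, the first differences of $e(B,\cdot)$ are at most $400s^{\beta-1}$ in absolute value, and its second differences are $O(s^{\beta-2})$. For a singleton B they are $O(\varepsilon s^{\beta-1})$ and $O(\varepsilon s^{\beta-2})$.

In a near or scattered input, only o(s) elements of C lie in foreign clusters, and bad inputs have probability o(1). Thus the elements of C outside the principal cluster contribute $o(s^\beta)$ to a first difference of F, and $o(s^{\beta-1})$ to a second difference.

*The added elements.* If P(y) is not principal, adding y also creates the term $e(P(y),C+y)$. For a singleton P(y), this term is $o(s^\beta)$. Let $s^\beta\zeta_y$ be its expected contribution from the inputs in which P(y) is foreign.

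For those inputs, $u=(1+o(1))|P(y)\cup S|$ and ψ ≤ 102. Moreover $j(P(y),C+y)\ge3/4$, and hence ψ ≥ 57, unless the input is bad and $|P(y)|\le5s$. This exceptional event contributes o(1) to both $\zeta_y$ and $q_y$. Therefore

$$50q_y-o(1)\le\zeta_y\le103q_y.$$

Collecting the three parts,

$$F(C+y)-F(C)=s^\beta\big(2\pi-4p_y+\zeta_y+o(1)\big).$$

Recall that $1/4\le\pi\le1$ and $p_y\le\pi$. The factor in parentheses is

- at least $0.1-o(1)$ if $p_y<1/10$;
- at least $0.5-o(1)$ if $q_y>1/20$;
- at most $-0.5+0.2+0.103+o(1)$ if $y\in A$.

So removing an element outside U, or adding an element of A, strictly decreases F. This proves (i).

Now let $C\in[A,U]$, and let $y,z\in U\setminus C$ be distinct. In the second difference, the term of y appears as a first difference with respect to z. This is at most $400s^{\beta-1}$ if P(y) is foreign, and $o(s^{\beta-1})$ if P(y) is a singleton. The same holds for the term of z. Consequently

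$$\begin{aligned}&F(C+y+z)-F(C+y)-F(C+z)+F(C)\\&\qquad\le s^{\beta-1}\big(-196\pi+400(q_y+q_z)+o(1)\big)\le s^{\beta-1}\big(-49+40+o(1)\big)<0,\end{aligned}$$

which proves (ii). □

*Proof of Theorem 4.* Statement (i) is immediate. The definition of ρ gives $\varepsilon u^\beta j\le\rho\le102u^\beta j$. Thus $\varepsilon M\le Z_1\le102M$ and $\varepsilon J\le Z_0\le102J$. With Lemma 1, this proves (ii).

For (iii), test (9) on each non-singleton input cluster. Greedily choose a maximal family of seeds $S_1,\dots,S_k$ at pairwise Jaccard distance greater than 4δ. Let $A_t$ and $U_t$ be the sets attached to $S_t$.

The sets $U_t$ are pairwise disjoint. Indeed, for t ≠ t′, a cluster that is principal for $S_{t'}$ is foreign for $S_t$. So an element $y\in U_{t'}$ has $q_y\ge1/10$ relative to $S_t$, and it cannot lie in $U_t$.

Let Q be a median. By Lemma 3 and maximality, each non-singleton cluster C of Q is within 5δ of some $S_t$. Different clusters receive different indices, since disjoint sets are at distance 1. Replace each such C by $(C\cap U_t)\cup A_t$, and leave all remaining elements as singletons. This yields a partition, because the $U_t$ are disjoint. By Lemma 4(i), it is strictly better than Q unless every C already lies in its interval $[A_t,U_t]$.

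Put $F(\emptyset)=0$. The medians are therefore exactly the partitions obtained by choosing, independently for each t, a minimizer of F on $[A_t,U_t]\cup\{\emptyset\}$. The nonempty chosen sets are clusters, and all other elements are singletons.

By Lemma 4(ii), the minimizers for each t are closed under union and intersection. The nonempty ones all contain the nonempty set $A_t$, so these operations correspond to the join and meet of partitions. Hence the medians form a distributive sublattice.

Finally, F has rational values computable in polynomial time. A submodular set function given by its values can be minimized in polynomial time [18], and k ≤ n such minimizations produce a median. □

*Corollary 2:* Among invariant measures with join-closed medians, the least distortion with respect to VI is Θ(log n). This order is attained by a symmetric measure with polynomial-time medians.

*Proof.* Theorem 1 gives the lower bound. By Lemma 1 and Theorem 4, $Z_0$ attains it. □

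## VI. Conclusions

We showed that the hardness of the median partition problem does not survive every constant-factor change of the Mirkin metric. Submodularity is the reason, as anticipated in [1], but it has to be placed on sets of pairs or on the members of a cluster. On the lattice of partitions itself it forces linear distortion. Our measures nevertheless have a sublattice of medians. With that property and bounded distortion from the Mirkin metric, one can keep symmetry or the triangle inequality, but not both.

The measures are conservative. By (4), a median for (1) joins two elements only if inputs of total weight greater than 5/6 do so. The constants in Theorem 4 are very large, and we have not optimized them.

Two questions remain open. The first is the boundary case θ = 1 between Theorems 2 and 3. The second is whether a true metric can have bounded distortion from the Mirkin metric and polynomial-time medians. Proposition 1 shows that its medians could not be join-closed, but does not exclude it.
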